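# AN SQP ALGORITHM WHOSE PENALTY PARAMETER MAY RISE AND FALL INDEFINITELY: OPTIMAL COMPLEXITY WITHOUT CONSTRAINT QUALIFICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a trust region sequential quadratic programming algorithm based on the convex filter of Gomes. The weight $\theta\in(0,1]$ of the objective in the merit function is the square of the trust region radius, and each step starts from a point that is nearly the best one stored for that weight. We prove that, if the objective is bounded, the filter accepts only $O(1/t)$ steps with $\theta\ge t$, however $\theta$ is varied.

Suppose also that the first derivatives are bounded and Lipschitz, that the Hessian and multiplier estimates are bounded, and that the radius is enlarged and reduced in the usual way. Then a fixed fraction of the first $N$ trial points satisfy, with tolerance $O(N^{-1/2})$, either the scaled KKT conditions or the stationarity conditions of the infeasibility. This order is optimal for deterministic methods. It is obtained with no constraint qualification, no feasibility or restoration phase, and no lower bound on $\theta$. For suitable update factors, it persists when the gradient and the Jacobian are accurate in only a given fraction of the iterations and arbitrary in the others.

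**Key words.** nonlinear programming, sequential quadratic programming, nonmonotone penalty parameters, filter methods, worst-case complexity, probabilistic models.

**AMS subject classifications.** 65K05, 90C55, 90C30, 90C60

## 1. Introduction

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad C(x)=0,\qquad x\in\Omega=\{x: l\le x\le u\}, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\to\mathbb R^m$ are smooth and the bounds may be infinite. Inequalities are included through slack variables. We do not assume that the problem is feasible.

Let $\varphi(x)=\frac12\|C(x)\|^2$. A sequential quadratic programming (SQP) method may judge its steps with the merit function

$$\psi(x,\theta)=f(x)+\varphi(x)/\theta, \tag{1.2}$$

in which a small penalty parameter $\theta$ means a heavy penalty. Convergence proofs normally require the penalty never to be relaxed. One difficult iterate, or one bad derivative estimate, can then shorten all later steps. Relaxing the penalty avoids this, but the method may cycle.

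### 1.1. Nonmonotone penalty parameters

Cycling caused by changing weights was exhibited by Chamberlain [7]. Gomes, Maciel and Martínez [15] let the penalty be relaxed by amounts that vanish as the iterations proceed. Curtis and Nocedal [9] let it vary in an interval whose ends move monotonically. The filter of Fletcher and Leyffer [13] replaces the merit function by dominance in the $(\varphi,f)$-plane.

Gomes [14] proposed a *convex* filter, whose forbidden region is bounded by a convex piecewise linear function through earlier iterates. Each edge is a merit function, so the effective penalty parameter can move in both directions. The aim was to prevent both zigzagging and the premature reduction of $\theta$. His theorem gives one stationary limit point, provided that the iterates and Hessian estimates are bounded, a restoration procedure always succeeds, and the limit points are regular. It gives no bound on the amount of zigzagging.

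### 1.2. Complexity without constraint qualifications

Let $A(x)$ be the Jacobian of $C$, let $\mathcal N(x)$ be the normal cone of $\Omega$ at $x$, and let $\ell(x,y)=f(x)+C(x)^Ty$. Define

$$r(x,y)=\operatorname{dist}\big(-\nabla\ell(x,y),\mathcal N(x)\big),\qquad v(x)=\operatorname{dist}\big(-\nabla\varphi(x),\mathcal N(x)\big).$$

We call $x\in\Omega$ *$\epsilon$-stationary* if one of the following holds:

$$\|C(x)\|\le\epsilon\quad\text{and}\quad r(x,y)\le\epsilon(1+\|y\|)\ \text{ for some } y; \tag{1.3a}$$

$$\|C(x)\|>\epsilon\quad\text{and}\quad v(x)\le\epsilon\|C(x)\|. \tag{1.3b}$$

The first is a scaled KKT, or Fritz John, condition. The second says that $x$ is almost stationary for the infeasibility.

Cartis, Gould and Toint [6] reach points of this kind in $O(\epsilon^{-2})$ evaluations. They first find an almost feasible point and then follow a sequence of targets that depends on $\epsilon$. The trust funnel method of [10] also has two phases.

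Less is known for penalty and SQP methods with a single phase. The exact penalty method of [5] needs $O(\epsilon^{-2})$ evaluations *if* its penalty stays bounded. Facchinei, Kungurtsev, Lampariello and Scutari [11] analyze an SQP-type method under a related stationarity measure. They obtain $O(\epsilon^{-2})$ iterations under a constraint qualification and $O(\epsilon^{-4})$ in general. Li and Milz [19] treat infeasible starts under a hypothesis on the reduction of the infeasibility. Quadratic penalty bounds for the more demanding unscaled conditions are given in [16].

The dependence on the behavior of the penalty is more troublesome when derivatives are unreliable. The high-probability SQP bound of Berahas, Xie and Zhou [2] allows random objective values and gradients. It requires exact Jacobians of full rank and a positive lower bound on the merit parameter.

### 1.3. Motivation and structure of the paper

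Our purpose is to show that the convex filter removes the need to control the penalty parameter. The central result, Lemma 4.2, states that only $O(1/t)$ steps with $\theta\ge t$ can be accepted when $f$ is bounded. It holds for *every* sequence of parameters in $(0,1]$ and *every* sequence of trial points. This is the same order as for the fixed value $\theta=t$.

We then tie the trust region radius to the penalty parameter by $\Delta^2=\theta$. With this choice, a rejected step computed from accurate data ends at an $O(\Delta)$-stationary point, whatever the rank of the Jacobian. Under the smoothness and boundedness assumption A1 and the radius rule A2 below, these two facts give the following.

- With accurate data, a fixed fraction of the first $N$ trial points are $O(N^{-1/2})$-stationary. The fraction can be made arbitrarily close to one by the choice of the update factors.
- The same order holds if the data, including the Jacobian, are accurate in only a given fraction of the iterations. If they are accurate with a given probability, it holds with high probability. The update factors must be matched to that fraction or probability.
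- If the constraints are analytic, the unscaled KKT residual also tends to zero along any subsequence of accurate rejected iterations whose trial points converge to a feasible point.

The order $\epsilon^{-2}$ itself is due to [6]. To our knowledge, it has not previously been obtained without a constraint qualification for a single-phase SQP method, nor for an SQP method whose Jacobians may be arbitrarily wrong in a fraction of the iterations.

Sections 2 and 3 describe the filter and the algorithm. Section 4 counts the accepted steps and section 5 examines the rejected ones. Section 6 contains the main theorem. Section 7 shows that quadratic local convergence can be retained, and section 8 gives two examples. All norms are Euclidean.

## 2. A convex filter that selects the starting point of each step

For a finite set $F\subset\Omega$, define

$$q(F,\theta)=\min_{x\in F}\psi(x,\theta).$$

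Consider the largest convex nonincreasing function lying below the pairs $(\varphi(x),f(x))$, $x\in F$. Apart from its margins, this is the piecewise linear function of [14]. Its supporting line of slope $-1/\theta$ meets the $f$-axis at $q(F,\theta)$. Points that are not vertices of its graph can be deleted without changing $q$. For the analysis we keep them.

Fix $\gamma>0$. A trial point $x^+$ computed with parameter $\theta$ is *accepted*, and added to $F$, if

$$\psi(x^+,\theta)\le q(F,\theta)-\gamma\big(\theta+\|C(x^+)\|\big). \tag{2.1}$$

Otherwise it is *rejected*. A margin proportional to the infeasibility is customary in filter methods. No switching condition or ratio test is used.

When $\theta$ changes, the last trial point may be much worse than a stored one. We then return to the stored point, in the spirit of the watchdog technique [8]. More precisely, a step may start from any previously evaluated point $x$ such that

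$$\psi(x,\theta)\le q(F,\theta)+\gamma\theta. \tag{2.2}$$

The vertex that attains $q(F,\theta)$ always qualifies. This return takes the place of the restoration phase.

## 3. An SQP algorithm

At iteration $k$, let $g_k$ and $J_k$ be estimates of $\nabla f(x_k)$ and $A(x_k)$. Let $H_k$ be a symmetric matrix and let $\lambda_k$ be a multiplier estimate. The choices $H_k=0$ and $\lambda_k=0$ are allowed. The step is obtained from

$$\begin{aligned}
\text{minimize}\quad & g_k^Ts+\tfrac12s^TH_ks+\lambda_k^T(C(x_k)+J_ks)+\frac{\|C(x_k)+J_ks\|^2}{2\theta_k}\\
\text{subject to}\quad & x_k+s\in\Omega,\qquad \|s\|\le\Delta_k=\sqrt{\theta_k}.
\end{aligned} \tag{3.1}$$

This is the stabilized SQP subproblem of Wright [20] with a trust region, and it is always consistent. The coupling $\theta=\Delta^2$ was suggested by the test in [14] that compares $\varphi$ with $\Delta^2$ before calling a restoration. The multiplier associated with a step $s_k$ is

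$$y_k=\lambda_k+(C(x_k)+J_ks_k)/\theta_k. \tag{3.2}$$

The algorithm starts from any $x_{\rm in}\in\Omega$ and $\theta_0\in(0,1]$, with $F_0=\{x_{\rm in}\}$.

**ALGORITHM 3.1.** *SQP with a convex filter*

FOR $k=0,1,2,\dots$

1. Choose an evaluated point $x_k$ that satisfies (2.2) for $F_k$ and $\theta_k$.
2. Choose $g_k,J_k,H_k,\lambda_k$ and compute a feasible point $s_k$ of (3.1).
3. Evaluate $f$ and $C$ at $x_k^+=x_k+s_k$.
4. IF $x_k^+$ satisfies (2.1) for $F_k$ and $\theta_k$, set $F_{k+1}=F_k\cup\{x_k^+\}$; ELSE set $F_{k+1}=F_k$.
5. Choose $\theta_{k+1}\in(0,1]$.

So far nothing has been required of the estimates or of the step. Fix $\kappa>0$, which the algorithm need not know. We call iteration $k$ *accurate* if two conditions hold. First,

$$\|g_k-\nabla f(x_k)\|\le\kappa\Delta_k,\qquad \|J_k-A(x_k)\|\le\kappa\Delta_k,\qquad \|H_k\|\le\kappa,\qquad\|\lambda_k\|\le\kappa. \tag{3.3}$$

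Second, there are $z\in\mathcal N(x_k^+)$ and $\nu\ge0$ such that

$$\|g_k+H_ks_k+J_k^Ty_k+z+\nu s_k\|\le\kappa\Delta_k,\qquad \nu(\Delta_k-\|s_k\|)=0. \tag{3.4}$$

Every first order stationary point of (3.1) satisfies (3.4), so no global minimization is needed. In an iteration that is not accurate, the estimates and the feasible step are arbitrary.

Our only assumption on the problem is the following.

**A1.** There are $L\ge1$ and a convex set $\Omega_0\subset\Omega$, containing $x_{\rm in}$ and all trial points, on which $f$ varies by at most $L$, and on which $\nabla f$ and $A$ are bounded in norm by $L$ and are Lipschitz with constant $L$.

This holds if $f$ and $C$ are $C^2$ and the iterates are bounded, as assumed in [14].

## 4. The filter accepts few steps, whatever the penalty parameters

We begin with a lemma on points in the plane. Each point improves on all of its predecessors, but for a linear function of its own. The proof divides the sequence into a few classes, on each of which a single *nonlinear* function decreases.

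**LEMMA 4.1.** *Let $X,Z,\delta>0$. Suppose that points $(\xi_k,\zeta_k)\in[0,X]\times[0,Z]$ and numbers $\rho_k\in[0,2]$, $k=1,\dots,K$, satisfy*

$$\xi_k+\rho_k\zeta_k\le\xi_i+\rho_k\zeta_i-\delta\qquad\text{for all } i<k.$$

*Then*

$$K\le\Big(1+3\sqrt{Z/\delta}\Big)\Big(1+\frac{2X+9Z}{\delta}\Big).$$

*Proof.* The numbers $w_k=\zeta_k-\rho_kZ$ lie in $[-2Z,Z]$. Partition this interval into at most $1+3\sqrt{Z/\delta}$ subintervals of length at most $\sqrt{\delta Z}$. Fix one subinterval and a point $w$ in it, and define

$$G_i=\xi_i+\frac{(\zeta_i-w)^2}{2Z}\in\Big[0,\;X+\frac{9Z}{2}\Big].$$

Let $w_k$ belong to this subinterval and let $i<k$. Since $a^2/(2Z)\ge\rho a-\rho^2Z/2$ for all real $a$ and $\rho$,

$$\begin{aligned}
G_i&\ge\xi_i+\rho_k(\zeta_i-w)-\rho_k^2Z/2\\
&\ge\xi_k+\rho_k(\zeta_k-w)-\rho_k^2Z/2+\delta\\
&=G_k-\frac{(w_k-w)^2}{2Z}+\delta\;\ge\;G_k+\frac\delta2 .
\end{aligned}$$

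Hence at most $1+(2X+9Z)/\delta$ indices $k$ have $w_k$ in this subinterval. $\square$

We apply the lemma to steps whose penalty parameters and margins have comparable sizes.

**LEMMA 4.2.** *Suppose that $f$ varies by at most $L$ over $x_{\rm in}$ and the accepted points. There is $c_1$, depending only on $L$, $\gamma$ and $\|C(x_{\rm in})\|$, with the following property. For arbitrary parameters $\theta_k\in(0,1]$, arbitrary trial points and every $t\in(0,1]$, at most $c_1/t$ iterations with $\theta_k\ge t$ are accepted.*

*Proof.* In this proof, $c$ denotes constants with the same dependence as $c_1$. For an accepted iteration, write $f_k=f(x_k^+)$ and $h_k=\|C(x_k^+)\|$. After adding a constant to $f$, we may suppose that $f_k\in[0,L]$.

Since $x_{\rm in}\in F_k$, test (2.1) gives $h_k^2\le\|C(x_{\rm in})\|^2+2L$. Thus

$$\theta_k+h_k\le M:=1+\big(\|C(x_{\rm in})\|^2+2L\big)^{1/2}.$$

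We first count the accepted iterations with $t\le\theta_k<2t$. Divide them into classes indexed by $\mu\in\{t,2t,4t,\dots\}$, $\mu\le M$, according to

$$\mu\le\theta_k+h_k<2\mu .$$

Let $K_\mu$ be the size of one class. For its members, set

$$u_k=\frac{h_k^2}{2t}\in[0,U],\qquad U=\frac{2\mu^2}{t},\qquad \rho_k=\frac t{\theta_k}\in\Big(\frac12,1\Big].$$

If $i<k$ belong to the class, then $x_i^+\in F_k$, so (2.1) yields

$$f_k+\rho_ku_k\le f_i+\rho_ku_i-\gamma\mu. \tag{4.1}$$

Suppose that $\mu^2\le t$. Then $U\le2$ and $t\le\mu\le1$. Lemma 4.1, with $X=L$, $Z=U$ and $\delta=\gamma\mu$, gives

$$K_\mu\le\Big(1+3\sqrt{\frac{2\mu}{\gamma t}}\Big)\Big(1+\frac{2L+18}{\gamma\mu}\Big)\le\frac{c}{\sqrt{\mu t}}. \tag{4.2}$$

Suppose now that $\mu^2>t$. Dividing (4.1) by $\rho_k\le1$, we get

$$u_k+\rho_k^{-1}f_k\le u_i+\rho_k^{-1}f_i-\gamma\mu,\qquad \rho_k^{-1}\in[1,2).$$

We apply Lemma 4.1 with the axes exchanged, that is, with $X=U$ and $Z=L$. Using $\mu\le M$, $1\le\mu/t$ and $1/\mu<\mu/t$, we obtain

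$$K_\mu\le\Big(1+3\sqrt{\frac{L}{\gamma\mu}}\Big)\Big(1+\frac{4\mu}{\gamma t}+\frac{9L}{\gamma\mu}\Big)\le\frac{c\sqrt\mu}{t}. \tag{4.3}$$

As $\mu$ doubles, the bounds (4.2) decrease geometrically from $c/t$. The bounds (4.3) increase geometrically up to at most $c\sqrt M/t$. Therefore at most $c/t$ accepted iterations have $t\le\theta_k<2t$. Applying this to $t,2t,4t,\dots$ and summing completes the proof. $\square$

Convexity is responsible for the square root in Lemma 4.1, and so for both geometric series. The area argument usual for filters gives a bound of order $LU/(\gamma\mu)^2$, that is $1/t$, for *each* class. It would therefore lose a factor $\log(1/t)$.

## 5. A rejected step ends at an almost stationary point

On the trust region, accurate linear models of $f$ and $C$ have errors $O(\theta)$. The resulting error in the merit function is $O(\theta+\|C(x^+)\|)$, which is the size of the margin in (2.1). This is why we take $\Delta^2=\theta$.

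In this section, the constants $c_2,c_3,c_4$ depend only on $L$, $\gamma$ and $\kappa$.

**LEMMA 5.1.** *Suppose that A1 holds and that iteration $k$ is accurate and rejected. Then*

$$\|C(x_k^+)-\theta_ky_k\|\le c_2\theta_k\qquad\text{and}\qquad r(x_k^+,y_k)\le c_2\Delta_k(1+\|y_k\|). \tag{5.1}$$

*Proof.* We omit the index $k$. Set $b=\kappa+L/2$ and

$$w=C(x)+Js=\theta(y-\lambda).$$

By A1, (3.3) and $\|s\|^2\le\theta$,

$$f(x^+)\le f(x)+g^Ts+b\theta,\qquad\|C(x^+)-w\|\le b\theta. \tag{5.2}$$

Since $\|\lambda\|\le\kappa$, the first inequality in (5.1) follows.

For the second, we bound the multiplier $\nu$ in (3.4). Consider the predicted reduction

$$P=\psi(x,\theta)-\Big(f(x)+g^Ts+\frac{\|w\|^2}{2\theta}\Big).$$

Substituting $C(x)=w-Js$, we find

$$P=-(g+J^Ty)^Ts+\lambda^TJs+\frac{\|Js\|^2}{2\theta}\ge-(g+J^Ty)^Ts-\frac{\kappa^2\theta}{2}.$$

We have $z^Ts\ge0$, because $x\in\Omega$ and $z\in\mathcal N(x+s)$. We also have $\nu\|s\|^2=\nu\theta$. Multiplying the vector in (3.4) by $s$ therefore gives $-(g+J^Ty)^Ts\ge(\nu-2\kappa)\theta$. Hence

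$$P\ge\big(\nu-2\kappa-\kappa^2/2\big)\theta. \tag{5.3}$$

By (5.2),

$$\psi(x^+,\theta)\le\psi(x,\theta)-P+b\theta+b\|w\|+b^2\theta/2 .$$

The step is rejected and $x$ satisfies (2.2), so

$$\psi(x^+,\theta)>\psi(x,\theta)-2\gamma\theta-\gamma(\|w\|+b\theta).$$

Comparing these two inequalities and using $\|w\|\le\theta(\|y\|+\kappa)$, we obtain

$$P/\theta<b+b^2/2+2\gamma+\gamma b+(b+\gamma)(\|y\|+\kappa).$$

With (5.3), this shows that $\nu\le c(1+\|y\|)$, where $c$ depends only on $L,\gamma,\kappa$. Finally, by A1, (3.3) and (3.4),

$$\|\nabla\ell(x^+,y)+z\|\le(2\kappa+\nu)\Delta+(L+\kappa)\Delta(1+\|y\|).$$

Since $z\in\mathcal N(x^+)$, the second inequality in (5.1) follows. $\square$

The first inequality in (5.1) ties the multiplier to the infeasibility. This lets us treat feasible and infeasible limits together.

**LEMMA 5.2.** *Under the hypotheses of Lemma 5.1,*

$$v(x_k^+)\le c_3\big(\Delta_k^2+\Delta_k\|C(x_k^+)\|\big), \tag{5.4}$$

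*and $x_k^+$ is $\epsilon$-stationary for every $\epsilon\ge c_4\Delta_k$, where $c_4=\max\{1,c_2,2c_3\}$.*

*Proof.* Let $h=\|C(x^+)\|$. We have

$$\nabla\varphi(x^+)=\theta\nabla\ell(x^+,y)-\theta\nabla f(x^+)+A(x^+)^T\big(C(x^+)-\theta y\big).$$

As $\mathcal N(x^+)$ is a cone, (5.1) gives

$$v(x^+)\le c_2\Delta(\theta+\theta\|y\|)+L(1+c_2)\theta .$$

Since $\theta\|y\|\le h+c_2\theta$ and $\Delta\le1$, we get (5.4).

Let $\epsilon\ge c_4\Delta$. If $h\le\epsilon$, then (1.3a) follows from (5.1). Otherwise $h>\Delta$, and (5.4) gives $v(x^+)\le2c_3\Delta h\le\epsilon h$, which is (1.3b). $\square$

Condition (1.3a) alone says little if the constraint gradients are dependent, since $y$ can then be taken very large. The multipliers produced by the algorithm can be bounded under an inequality of Łojasiewicz type, which allows dependent gradients.

**LEMMA 5.3.** *Assume the hypotheses of Lemma 5.1. Suppose also that, for some $a>0$ and $\omega\in[0,1)$,*

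$$v(x)\ge a\|C(x)\|^{1+\omega} \tag{5.5}$$

*at $x=x_k^+$, and that $\Delta_k<a/(2c_3)$. Then*

$$\|C(x_k^+)\|\le c\,\Delta_k^{2/(1+\omega)},\qquad r(x_k^+,y_k)\le c\,\Delta_k^{(1-\omega)/(1+\omega)},$$

*where $c$ depends only on $L,\gamma,\kappa,a,\omega$.*

*Proof.* Let $h=\|C(x^+)\|$. If $h>0$, then (5.4) and (5.5) imply that

$$ah^{1+\omega}\le2c_3\Delta^2\qquad\text{or}\qquad ah^\omega\le2c_3\Delta .$$

The first alternative gives the required bound on $h$. The second is impossible if $\omega=0$. If $\omega>0$, it also gives the required bound, because $1/\omega\ge2/(1+\omega)$ and $\Delta\le1$.

By (5.1), $\|y\|\le c_2+h/\theta=O(\Delta^{-2\omega/(1+\omega)})$. The bound on $r$ now follows from the second inequality in (5.1). $\square$

## 6. The algorithm finds stationary points at the optimal rate

Up to this point the penalty parameters have been arbitrary. To make the algorithm find their scale by itself, we update them as one updates a trust region radius.

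**A2.** There are constants $1<\alpha\le\bar\alpha$ and $0<\beta\le\bar\beta<1$ such that

$$\theta_{k+1}=\begin{cases}\min\{1,\alpha_k\theta_k\},\quad \alpha_k\in[\alpha,\bar\alpha],&\text{if iteration $k$ is accepted},\\ \beta_k\theta_k,\quad \beta_k\in[\beta,\bar\beta],&\text{otherwise}.\end{cases}$$

Thus the penalty is relaxed after every accepted step with $\theta_k<1$. Define

$$p_0=\frac{\log(1/\beta)}{\log(\alpha/\beta)}\in(0,1).$$

For $\alpha=4$ and $\beta=1/4$ we have $p_0=1/2$. Taking $\beta$ close to one makes $p_0$ as small as desired.

From here on, constants may also depend on $\|C(x_{\rm in})\|$, $\theta_0$ and the four factors in A2. They do not depend explicitly on $n$ or $m$.

**LEMMA 6.1.** *Suppose that A1 and A2 hold. Then at most $p_0N+c_5$ of the first $N$ iterations are accepted.*

*Proof.* Let $S$ be the number accepted. By Lemma 4.2, at most $c_1\bar\alpha$ of them have $\theta_k\ge1/\bar\alpha$, and these do not reduce $\theta$. The others multiply $\theta$ by at least $\alpha$. Therefore

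$$1\ge\theta_N\ge\theta_0\,\alpha^{S-c_1\bar\alpha}\beta^{N-S}.$$

Taking logarithms gives the result. $\square$

**LEMMA 6.2.** *Suppose that A1 and A2 hold. For every $t\in(0,1]$, at most $c_6/t$ iterations of the whole run have $\theta_k\ge t$. In particular, $\theta_k\to0$.*

*Proof.* By Lemma 4.2, it suffices to count the rejected iterations. Let

$$\Phi_k=\max\{0,\log(\theta_k/(\bar\beta t))\}.$$

A rejected iteration never increases $\Phi_k$, and it reduces $\Phi_k$ by at least $\log(1/\bar\beta)$ if $\theta_k\ge t$. An accepted iteration increases $\Phi_k$ by at most $\log\bar\alpha$, and does so only if $\theta_k\ge\bar\beta t/\bar\alpha$. By Lemma 4.2, the number $R$ of rejected iterations with $\theta_k\ge t$ satisfies

$$R\log(1/\bar\beta)\le\log\frac1{\bar\beta t}+\frac{c_1\bar\alpha\log\bar\alpha}{\bar\beta t}.$$

The right side is $O(1/t)$. $\square$

We can now combine the lemmas. The comparison of the proportion of accurate iterations with $p_0$ follows the unconstrained analysis of Gratton, Royer, Vicente and Zhang [17]. Lemma 4.2 replaces the monotone decrease of $f$ used there.

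**THEOREM 6.3.** *Suppose that A1 holds. Let $N_a$ be the number of accurate iterations among the first $N$ iterations of Algorithm 3.1.*

*(a) Let the parameters $\theta_k\in(0,1]$ be arbitrary, and let $t,\epsilon\in(0,1]$. With at most $c_1/t$ exceptions, every accurate iteration with $t\le\theta_k\le(\epsilon/c_4)^2$ has an $\epsilon$-stationary trial point.*

*Suppose in addition that A2 holds.*

*(b) For all $N$ and all $\epsilon\in(0,1]$, at least*

$$N_a-p_0N-c_7\,\epsilon^{-2} \tag{6.1}$$

*of the first $N$ iterations are accurate, are rejected and have $\Delta_k\le\epsilon/c_4$. Their trial points are $\epsilon$-stationary.*

*(c) Suppose that the estimates are random, that A1 holds with a nonrandom $L$, and that each iteration is accurate with probability at least $p>p_0$, conditionally on the past. Then, with probability at least $1-\exp(-(p-p_0)^2N/2)$, at least*

$$\tfrac12(p-p_0)N-c_7\epsilon^{-2}$$

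*of the first $N$ trial points are $\epsilon$-stationary, for all $\epsilon\in(0,1]$.*

*(d) If $\limsup N_a/N>p_0$, then infinitely many iterations are accurate and rejected. Let the trial points of a subsequence of them converge to $x^*$. Then $x^*$ is either an infeasible stationary point of $\varphi$ on $\Omega$ or a feasible Fritz John point. If $x^*$ is feasible and $C$ is real analytic near $x^*$, then $r(x_k^+,y_k)\to0$ along the subsequence.*

*Proof.* Part (a) follows from Lemmas 4.2 and 5.2.

For (b), remove from the accurate iterations those that are accepted and those with $\theta_k\ge(\epsilon/c_4)^2$. By Lemmas 6.1 and 6.2, at most $p_0N+c_5+c_6c_4^2\epsilon^{-2}$ are removed. Lemma 5.2 applies to the rest, so we may take $c_7=c_5+c_6c_4^2$.

For (c), the Azuma–Hoeffding inequality, applied to the indicators of the accurate iterations, gives

$$\Pr\big[N_a<\tfrac12(p+p_0)N\big]\le\exp\big(-(p-p_0)^2N/2\big).$$

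Now use (b).

The first claim of (d) follows from (b). By Lemma 6.2, $\Delta_k\to0$. Since the graph of $\mathcal N$ is closed, (5.4) shows that $x^*$ is stationary for $\varphi$ on $\Omega$. By (5.1), any limit point $(\tau,\bar y)$ of $(1,y_k)/(1+\|y_k\|)$ satisfies

$$\tau\ge0,\qquad\tau+\|\bar y\|=1,\qquad-\tau\nabla f(x^*)-A(x^*)^T\bar y\in\mathcal N(x^*).$$

If $x^*$ is feasible, these are the Fritz John conditions.

For the last claim we use the following theorem of Bolte, Daniilidis and Lewis [3, Theorem 3.1]. Let $h$ be subanalytic, with closed domain, and continuous on that domain. Near a critical point $x^*$, there are $a>0$ and $\omega\in[0,1)$ such that

$$\operatorname{dist}(0,\partial h(x))\ge a|h(x)-h(x^*)|^\omega\quad\text{whenever } h(x)\ne h(x^*).$$

Apply this to $\|C\|$ restricted to the intersection of $\Omega$ with a small closed ball around $x^*$. It yields (5.5) near $x^*$, and Lemma 5.3 completes the proof. $\square$

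If all iterations are accurate, (6.1) gives an $\epsilon$-stationary point within $1+c_7\epsilon^{-2}/(1-p_0)$ iterations. Each iteration uses one new value of $f$ and $C$. Moreover, for any fixed $\eta>0$ and all large $N$, at least $(1-p_0-\eta)N$ of the first $N$ trial points are $O(N^{-1/2})$-stationary.

Suppose that (5.5) holds with $\omega=0$ at the trial points and that $\epsilon<a$. Then Lemma 5.3 shows that the points counted in (6.1) satisfy the *unscaled* bounds $\|C\|=O(\epsilon^2)$ and $r=O(\epsilon)$. The last conclusion of (d) is the approximate KKT condition of [1].

No deterministic method can improve the order $\epsilon^{-2}$ with constants independent of the dimension. Carmon, Duchi, Hinder and Sidford [4] prove that $\Omega(\epsilon^{-2})$ evaluations are needed to obtain $\|\nabla f\|\le\epsilon$ for functions with Lipschitz gradient. Their functions for deterministic methods have range and gradient bounded uniformly in $\epsilon$. Add a variable and the constraint $x_{n+1}=0$. For $\epsilon\le1/2$, condition (1.3b) is then impossible, while (1.3a) forces $|y|\le1$ and $\|\nabla f\|\le2\epsilon$.

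Bounded errors in the function values can also be allowed.

**COROLLARY 6.4.** *Suppose that A1 holds and that the algorithm uses fixed approximations of $f$ and $C$ whose errors are at most $\eta\le\theta_0$. Modify A2 by setting $\theta_{k+1}=\max\{\eta,\beta_k\theta_k\}$ after a rejection. Then parts (b) and (c) of Theorem 6.3 hold for $c_4\sqrt{\eta/\bar\beta}\le\epsilon\le1$, with constants independent of $\eta$.*

*Proof.* Lemma 4.2 applies to the computed values, with $L+2$ in place of $L$. Since $\eta\le\theta_k$, the inequalities (5.2) hold for the computed values with $b+2$ in place of $b$, and the second also holds for the true value $C(x^+)$. Hence Lemmas 5.1 and 5.2 remain valid.

Lemma 6.1 uses only lower bounds on the update factors. The count in Lemma 6.2 is unchanged for $t\ge\eta/\bar\beta$. These are the only facts used in (b) and (c). $\square$

## 7. Quadratic convergence can be retained

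The local rate of stabilized SQP can be added at logarithmic cost by the standard device of trying local steps for as long as they reduce the residual; see [21]. This section uses exact values and derivatives. Let

$$\sigma(x,\lambda)=\|C(x)\|+r(x,\lambda).$$

A *Newton step* from $(x,\lambda)$ computes any first order stationary point $s$ of (3.1) with

$$g=\nabla f(x),\qquad J=A(x),\qquad H=\nabla^2\ell(x,\lambda),\qquad\theta=\sigma(x,\lambda).$$

It returns $(x+s,y)$, with $y$ given by (3.2). Set $\hat\sigma=1$ initially, and append the following step to Algorithm 3.1.

6. Set $(x,\lambda)=(x_k^+,y_k)$. WHILE $\sigma(x,\lambda)\le\hat\sigma/2$: set $\hat\sigma=\sigma(x,\lambda)$, stop if $\hat\sigma=0$, and otherwise replace $(x,\lambda)$ by the result of a Newton step.

Step 6 changes neither $F_k$ nor $\theta_k$. We do not offer its points to step 1. The $j$-th Newton step starts from a pair with $\sigma\le2^{-j}$, so at most $\log_2(1/\epsilon)$ Newton steps are taken before an $\epsilon$-stationary point is found.

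**A3.** The pair $(x^*,\lambda^*)$ satisfies the KKT conditions, and $f$ and $C$ have Lipschitz second derivatives near $x^*$. Moreover, $d^T\nabla^2\ell(x^*,\lambda^*)d>0$ for every $d\ne0$ in the tangent cone of $\Omega$ at $x^*$ with $A(x^*)d=0$ and $\nabla f(x^*)^Td=0$.

The next lemma is a variant of the theorem of Fernández and Solodov [12]. We include a proof because (3.1) has a trust region and does not relax the bounds.

**LEMMA 7.1.** *Suppose that A3 holds. There is $K$ such that, if $x\in\Omega$, the pair $(x,\lambda)$ is sufficiently close to $(x^*,\lambda^*)$ and $\sigma=\sigma(x,\lambda)>0$ is sufficiently small, every Newton step satisfies*

$$\|s\|+\|y-\lambda\|\le K\sigma,\qquad\sigma(x+s,y)\le K\sigma^2 .$$

*Proof.* Let $\Lambda$ be the set of multipliers at $x^*$, and let $\hat\lambda$ be the projection of $\lambda$ on $\Lambda$. Under the second order condition, the distance from a nearby primal-dual point to the KKT points with primal part $x^*$ is bounded by a multiple of the KKT residual [18, section 1.3]. We take the bound multipliers from the vector of $\mathcal N(x)$ that attains $r(x,\lambda)$. They are complementary to $x$ and, for small $\sigma$, close to those of $(x^*,\lambda^*)$. Thus

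$$\|x-x^*\|+\|\lambda-\hat\lambda\|=O(\sigma). \tag{7.1}$$

Write $A=A(x)$. We claim that there are $\mu,\rho>0$ such that

$$\nabla\ell(x^*,\hat\lambda)^Td+d^THd+\rho\|Ad\|^2\ge\mu\|d\|^2 \tag{7.2}$$

whenever $x^*+d\in\Omega$ and $(x,\lambda,d)$ is near $(x^*,\lambda^*,0)$. Otherwise (7.2) fails along a sequence that tends to this point, with $\rho\to\infty$, $\mu\to0$ and $d/\|d\|\to e$. The first term in (7.2) is nonnegative. Dividing by $\|d\|^2$, we obtain in the limit

$$A(x^*)e=0,\qquad\nabla\ell(x^*,\lambda^*)^Te=0,\qquad e^T\nabla^2\ell(x^*,\lambda^*)e\le0 .$$

Since $e$ is a unit vector in the tangent cone, this contradicts A3.

Now take $d=x+s-x^*$, so that $\|d\|=O(\sqrt\sigma)$. The step satisfies

$$\nabla f(x)+Hs+A^Ty+z+\nu s=0, \tag{7.3}$$

with $z$ and $\nu$ as in (3.4). Here $z^Td\ge0$. If $\nu>0$, then $\|s\|=\sqrt\sigma$, and (7.1) gives $s^Td\ge0$ for small $\sigma$. Taylor's theorem and (7.1) yield

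$$\nabla\ell(x,\hat\lambda)+H(x^*-x)=\nabla\ell(x^*,\hat\lambda)+O(\sigma^2),$$

$$Ad=\sigma(y-\lambda)+O(\sigma^2)=\sigma(y-\hat\lambda)+O(\sigma^2). \tag{7.4}$$

By (7.4), $(y-\hat\lambda)^TAd\ge\|Ad\|^2/(2\sigma)-O(\sigma^3)$. Multiplying (7.3) by $d$ and using (7.2), we get, for small $\sigma$,

$$\mu\|d\|^2+\frac{\|Ad\|^2}{4\sigma}\le O(\sigma^2)\|d\|+O(\sigma^3).$$

Hence $\|d\|=O(\sigma^{3/2})$ and $\|Ad\|=O(\sigma^2)$. By (7.1) and (7.4), $\|s\|+\|y-\lambda\|=O(\sigma)$. In particular the trust region is inactive and $\nu=0$. A final Taylor expansion, with (7.3) and (3.2), gives $\nabla\ell(x+s,y)+z=O(\sigma^2)$ and $C(x+s)=O(\sigma^2)$. $\square$

**THEOREM 7.2.** *Suppose that infinitely many Newton steps are taken and that their starting pairs have a limit point $(x^*,\lambda^*)$ that satisfies A3. Then the algorithm eventually remains in step 6, and successive residuals satisfy $\sigma_+\le K\sigma^2$. The pairs converge R-quadratically to a KKT pair with primal part $x^*$.*

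*Proof.* The residuals of the starting pairs tend to zero. Choose one of these pairs close to $(x^*,\lambda^*)$, with $\sigma$ small and $K\sigma\le1/2$. By Lemma 7.1 and induction, every later step at least halves the residual, so the loop continues. The total displacement is at most $2K\sigma$, so the pairs stay in the neighborhood where the lemma applies. The convergence claims follow from the two bounds of the lemma and from (7.1). $\square$

No constraint qualification or strict complementarity is used here.

## 8. Two examples

The first example shows that the algorithm fails without the stored points, even on a linear problem. Consider

$$\text{minimize } -100x\quad\text{subject to}\quad10x=0,\quad-1\le x\le1 .$$

Use exact derivatives, $H_k=0$, $\lambda_k=0$, $\gamma=1$, $\alpha_k=4$ and $\beta_k=1/4$, and solve (3.1) exactly. Suppose that only the last accepted point is stored and that each step starts there, as in an ordinary merit function method. Then $\psi(x,\theta)=-100x+50x^2/\theta$, and the following iterations repeat forever.

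| $x_k$ | $\theta_k$ | $x_k^+$ | reduction of $\psi$ | margin in (2.1) | outcome |
|---|---|---|---|---|---|
| $1$ | $1$ | $1$ | $0$ | $11$ | rejected |
| $1$ | $1/4$ | $1/2$ | $100$ | $5.25$ | accepted |
| $1/2$ | $1$ | $1$ | $12.5$ | $11$ | accepted |

Neither point is feasible or stationary for $\varphi$.

The second example shows that the enlargement of $\theta$ cannot be dropped from A2. Set $\alpha_k=1$, and suppose that every other iteration receives useless estimates and returns $s_k=0$. These iterations are rejected, so $\theta_k\le\theta_0\bar\beta^{\lfloor k/2\rfloor}$. All trial points then lie within $\sum_k\Delta_k=O(\sqrt{\theta_0})$ of $x_{\rm in}$. For small $\theta_0$, the method cannot leave a neighborhood of a nonstationary initial point. With A2 and $p_0<1/2$, Theorem 6.3 applies to the same pattern of failures, provided that the remaining iterations are accurate.

## 9. Conclusions

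The convex filter of [14] allows the penalty parameter to vary arbitrarily without changing the order of the number of accepted steps. Combined with the choice $\theta=\Delta^2$, it gives a single-phase SQP method that, under A1 and A2, has optimal worst-case order without a constraint qualification. The method also recovers from reductions of $\theta$ caused by wrong derivatives.

The general bound concerns the scaled criterion (1.3). Our unscaled bounds need (5.5), and we do not claim that they are optimal when $\omega>0$. Function values must be exact or have bounded errors, since one badly underestimated value would remain in the filter. Allowing random function values is left for future work, as is a numerical evaluation of the method.

## REFERENCES

[1] R. Andreani, G. Haeser and J. M. Martínez, *On sequential optimality conditions for smooth constrained optimization*, Optimization, 60 (2011), pp. 627–641.

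[2] A. S. Berahas, M. Xie and B. Zhou, *A sequential quadratic programming method with high-probability complexity bounds for nonlinear equality-constrained stochastic optimization*, SIAM J. Optim., 35 (2025), pp. 240–269.

[3] J. Bolte, A. Daniilidis and A. Lewis, *The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems*, SIAM J. Optim., 17 (2007), pp. 1205–1223.

[4] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*, Math. Programming, 184 (2020), pp. 71–120.

[5] C. Cartis, N. I. M. Gould and Ph. L. Toint, *On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming*, SIAM J. Optim., 21 (2011), pp. 1721–1739.

[6] C. Cartis, N. I. M. Gould and Ph. L. Toint, *On the complexity of finding first-order critical points in constrained nonlinear optimization*, Math. Programming, 144 (2014), pp. 93–106; corrigendum, 161 (2017), pp. 611–626.

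[7] R. M. Chamberlain, *Some examples of cycling in variable metric methods for constrained minimization*, Math. Programming, 16 (1979), pp. 378–383.

[8] R. M. Chamberlain, M. J. D. Powell, C. Lemaréchal and H. C. Pedersen, *The watchdog technique for forcing convergence in algorithms for constrained optimization*, Math. Programming Study, 16 (1982), pp. 1–17.

[9] F. E. Curtis and J. Nocedal, *Flexible penalty functions for nonlinear constrained optimization*, IMA J. Numer. Anal., 28 (2008), pp. 749–769.

[10] F. E. Curtis, D. P. Robinson and M. Samadi, *Complexity analysis of a trust funnel algorithm for equality constrained optimization*, SIAM J. Optim., 28 (2018), pp. 1533–1563.

[11] F. Facchinei, V. Kungurtsev, L. Lampariello and G. Scutari, *Ghost penalties in nonconvex constrained optimization: diminishing stepsizes and iteration complexity*, Math. Oper. Res., 46 (2021), pp. 595–627.

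[12] D. Fernández and M. Solodov, *Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems*, Math. Programming, 125 (2010), pp. 47–73.

[13] R. Fletcher and S. Leyffer, *Nonlinear programming without a penalty function*, Math. Programming, 91 (2002), pp. 239–269.

[14] F. A. M. Gomes, *A sequential quadratic programming algorithm that combines merit function and filter ideas*, Comput. Appl. Math., 26 (2007), pp. 337–379.

[15] F. A. M. Gomes, M. C. Maciel and J. M. Martínez, *Nonlinear programming algorithms using trust regions and augmented Lagrangians with nonmonotone penalty parameters*, Math. Programming, 84 (1999), pp. 161–200.

[16] F. Goyens and G. N. Grapiglia, *Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints*, arXiv:2601.02134, 2026.

[17] S. Gratton, C. W. Royer, L. N. Vicente and Z. Zhang, *Complexity and global rates of trust-region methods based on probabilistic models*, IMA J. Numer. Anal., 38 (2018), pp. 1579–1597.

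[18] A. F. Izmailov and M. V. Solodov, *Newton-Type Methods for Optimization and Variational Problems*, Springer, Cham, 2014.

[19] D. Li and J. Milz, *A feasible-direction-type method for nonconvex optimization with infeasible starts*, arXiv:2610.38842, 2026.

[20] S. J. Wright, *Superlinear convergence of a stabilized SQP method to a degenerate solution*, Comput. Optim. Appl., 11 (1998), pp. 253–275.

[21] S. J. Wright, *Constraint identification and algorithm stabilization for degenerate nonlinear programs*, Math. Programming, 95 (2003), pp. 137–160.
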